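# The Minimax Regret of High-dimensional Continuum Armed Contextual Bandits with a Low-rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen, Wainwright and Zhao proposed a contextual bandit with mean reward $a^\top\Theta x$, where $\Theta\in\mathbb R^{d_a\times d_x}$ has rank $d$. For Gaussian covariates and unit-ball actions, they proved cumulative regret of order $T^{13/15}$ after a burn-in of about $(d_a+d_x)^6$ rounds. We determine the minimax regret of this problem. For all dimensions, ranks and batch sizes, once $T$ exceeds an explicit threshold, it equals

$$\sigma\sqrt T\,\Big[d_a\sqrt d+d\sqrt{d_x}+\big(d^3d_a^2d_x\log(ed_a/d)\big)^{1/4}\Big]$$

up to universal constants, where $\sigma$ is the noise level. In particular, the fourth root of the logarithm is necessary. The upper bound is attained by a polynomial-time policy that does not know the horizon and needs no condition on the singular values of $\Theta$. Its burn-in cost is optimal up to logarithmic factors.

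## 1 Introduction

Many sequential decisions involve a long vector of controls and a long vector of side information. A retailer, for example, sets the attributes and prices of many products after observing the state of several markets. Cai, Chen, Wainwright and Zhao (henceforth CCWZ) model such problems by the reward $a^\top\Theta x+\varepsilon$, where the unknown matrix $\Theta$ has low rank.

Their algorithm, Hi-CCAB, combines a nuclear-norm estimator with occasional random perturbations. Their main theorem bounds its time-averaged regret by a multiple of $T^{-2/15}$, after a burn-in of order $(d_a+d_x)^6\log^3(d_a+d_x)$. They give no lower bound, which leaves a basic question: *what is the smallest achievable regret, as a function of the horizon, the rank and the two dimensions?* We answer it up to universal constants.

**Contributions.**

1. We give an efficient policy whose regret has the order displayed in the abstract, plus a burn-in cost. The leading term contains no $\log T$ and does not depend on the batch size, the norm of $\Theta$ or its condition number.
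2. We prove a matching lower bound for all policies, including those that choose the action after seeing the covariates. It shows that the logarithmic term is part of the true rate.
3. We reduce the burn-in to $d_a+d(d_a+d_x)/L$ rounds up to logarithms, where $L$ is the batch size, and show that this is necessary. The minimax regret is thus determined up to logarithms for *every* horizon and signal-to-noise ratio.

**Literature review.** The closest work is CCWZ and its extended version (Cai et al., 2023), which also analyzes Hi-CCAB. Treating $ax^\top$ as a feature vector gives a linear bandit with the usual rate $\tilde O(d_ad_x\sqrt T)$ (Abbasi-Yadkori et al., 2011). Low-rank matrix bandit methods obtain $\tilde O((d_a+d_x)^{3/2}\sqrt{dT})$ under conditions on the spectrum and the arm set (Jun et al., 2019; Lu et al., 2021). Lee et al. (2024) obtain $\tilde O((d_a+d_x)d\sqrt T)$ in a low-rank assortment model. These works use other protocols and normalizations. Their bounds grow at least linearly in $d_x$, while ours grows as $\sqrt{d_x}$.

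Our first two terms have a known counterpart in multi-task bandits. For $M$ tasks sharing a $d$-dimensional representation, each played $T'$ times, Yang et al. (2021) prove the lower bound $d_a\sqrt{dMT'}+dM\sqrt{T'}$, and Yang et al. (2022) match it up to logarithms. The correspondence is $M=d_x$ and $T=MT'$. In that setting the columns of $\Theta$ have unit norm and each can be measured separately, which Gaussian covariates do not allow. We know of no earlier counterpart of the third term.

Several of our tools come from earlier work. Phased exploration on a curved action set is due to Rusmevichientong and Tsitsiklis (2010), and exploring when it is cheap appears in Wu et al. (2018). Our estimator is a noisy power method (Hardt and Price, 2014), a tool that Huang et al. (2021) used for non-contextual low-rank bandits. We combine it with Gaussian oversampling (Halko et al., 2011) and repeated rank truncation (Jain et al., 2010). The lower bound uses integration by parts, as in the van Trees inequality (Gill and Levit, 1995), and the least-squares recursion of Lai and Wei (1982). Logarithmic barriers for other query models appear in Simchowitz et al. (2018) and Kacham and Woodruff (2023).

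**Roadmap.** Section 2 states the problem, Section 3 gives the algorithm and the theorems, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $A$, $P_A$ is the orthogonal projector onto its column space, $A^+$ is its pseudoinverse, and $[A]_d$ is a best approximation of rank at most $d$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive universal constants.

**Problem setup.** In round $t$ the learner observes $L$ independent covariates $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$. It chooses one action $a_t\in\mathbb R^{d_a}$ with $\|a_t\|\le1$ and observes

$$r_{t,l}=a_t^\top\Theta x_{t,l}+\varepsilon_{t,l},\qquad l=1,\dots,L.$$

The errors are independent $N(0,\sigma^2)$ with $\sigma>0$, and $\operatorname{rank}\Theta\le d$, where $1\le d\le\min(d_a,d_x)$. With $b_t=\sum_lx_{t,l}$, the expected cumulative regret of a policy $\pi$ is

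$$R_T^\pi(\Theta)=\mathbb E\sum_{t=1}^T\big(\|\Theta b_t\|-a_t^\top\Theta b_t\big).$$

This is the setting of Theorem 1 of CCWZ, except that we also require exploratory actions to lie in the unit ball. The regret of a round is nonnegative, and its mean is at most $2\sqrt L\|\Theta\|_F$. Define

$$J=\log\frac{ed_a}{d},\qquad D=d\Big(d_a^2+dd_x+d_a\sqrt{dd_xJ}\Big),\qquad t_*=d_a+\frac{d(d_a+d_x)J}{L}.$$

We often use $J\ge1$ and $\log(ed_a)\le dJ\le d_a$.

## 3 Algorithm and theoretical results

### 3.1 Description of the learning algorithm

**Low-rank representation learning.** If $N$ observations are spread evenly over action directions, the usual bound on the squared error of a truncated SVD is $\sigma^2dd_a(d_a+d_x)/N$. To remove the product $d_ad_x$, the actions must concentrate near the column space of $\Theta$. We locate that space by power iteration.

Our subroutine corrects a current estimate $\Theta^\circ$ using only *admissible* rounds. It has two modes.

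- In the *full mode*, all rounds are admissible and $\Pi=I$.
- In the *$(v,\eta)$ mode*, where $\|v\|=1$ and $0<\eta\le1$, round $t$ is admissible if $|v^\top b_t|\le\eta\sqrt L$, and $\Pi=I-vv^\top$.

A *probe* of $a\ne0$ of length $\ell$ plays $a_t=a/\|a\|$ in the next $\ell$ admissible rounds and returns

$$\operatorname{pr}(a)=\frac{\|a\|}{\ell L}\sum_{t,l}\big(r_{t,l}-a_t^\top\Theta^\circ x_{t,l}\big)\Pi x_{t,l}.$$

> **Refine$(\Theta^\circ,h)$.** Set $k=3d+3$, $K=\lceil J\rceil$, $\delta=d/d_a$ and $W_0=\delta I$.
>
> 1. Draw a uniformly random orthonormal basis $(o_i)$ of $\mathbb R^{d_a}$. Probe each $o_i$ with length $\lfloor h/(4d_a)\rfloor$, and set $Y=\sum_io_i\operatorname{pr}(o_i)^\top$.
> 2. For $j=0,\dots,K-1$, draw $k$ independent $N(0,W_j)$ vectors. Probe each with length $\lfloor h/(4kK)\rfloor$, and let the answers be the columns of $S_j$. Set $W_{j+1}=P_{YS_j}+\delta I$.
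> 3. Obtain $S_K$ from $W_K$ in the same way, with length $\lfloor h/(4k)\rfloor$.
> 4. Repeat step 1 to obtain a fresh $Y'$. Return $\widehat M=Y'P_{S_K}$.

Refine uses at most $h$ admissible rounds, and $\widehat M=\widehat M\Pi$. All power iterations share the same $Y$, which is what gives the correct power of $J$.

**Policy learning.** To play *greedily* for a matrix $\widetilde\Theta$ is to choose $a_t=\widetilde\Theta b_t/\|\widetilde\Theta b_t\|$, or any unit vector if $\widetilde\Theta b_t=0$. Let $C_0\ge48$ be a sufficiently large universal constant.

> **Algorithm 1.** Set $t_0=\lceil C_0t_*\rceil$, $T_j=2^jt_0$, $\beta_j=\sigma\sqrt{D/(LT_j)}$, $\widehat\Theta_0=0$ and $p_0=1$. Epoch $j=1,2,\dots$ lasts $T_j$ rounds and has three phases.
>
> **A.** Run Refine$(\widehat\Theta_{j-1},\lceil p_{j-1}T_j\rceil)$ in the full mode, with output $\widehat M$. Set
> $$\widehat\Theta_j=[\widehat\Theta_{j-1}+\widehat M]_d,\qquad p_j=\min\{1,\ 2^{-j}+\beta_j/\|\widehat\Theta_j\|_F\},$$
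> with $p_j=1$ if $\widehat\Theta_j=0$.
>
> **B.** If $p_j=1$, set $\widehat M'=0$. Otherwise let $v$ be a top right singular vector of $\widehat\Theta_j$, and set
> $$w=\|\widehat\Theta_j(I-vv^\top)\|_F/\|\widehat\Theta_j\|_F,\qquad\eta=\max\{w,p_j^{1/4}\}.$$
> Run Refine$(\widehat\Theta_j,\lceil p_jT_j/\eta\rceil)$ in the $(v,\eta)$ mode, with output $\widehat M'$. In inadmissible rounds, play greedily for $\widehat\Theta_j$. Abandon this phase if the epoch ends.
>
> **C.** Play greedily for $\widehat\Theta_j+\widehat M'$ until the epoch ends.

Phase B handles matrices close to rank one. For these, $\|\Theta b_t\|$ is often small, and the greedy action is then sensitive to estimation error. The same rounds are cheap to explore in, and using them keeps $\log T$ out of the leading term.

### 3.2 Theoretical results

**Theorem 1.** *For every $\Theta$ of rank at most $d$ and every $T\ge1$, Algorithm 1 satisfies*

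$$R_T^\pi(\Theta)\le C\sigma\sqrt{DT}+C\sqrt L\,\|\Theta\|_F\,t_*\log(e+T/t_*).$$

Let $\mathfrak R_T(B)=\inf_\pi\sup\{R_T^\pi(\Theta):\operatorname{rank}\Theta\le d,\ \|\Theta\|_F\le B\}$.

**Theorem 2.** *For all $d_a,d_x,d,L,T$ and all $\sigma,B>0$,*

$$\mathfrak R_T(B)\ge c\min\Big\{B\sqrt L\,T,\ \ \sigma\sqrt{DT}+B\sqrt L\Big(d_a+\frac{d(d_a+d_x)}L\Big)\Big\}.$$

**Remark 1 (Convergence rate).** Suppose that

$$T\ge\frac{\sigma^2D}{LB^2}\qquad\text{and}\qquad T\ge\frac{LB^2t_*^2}{\sigma^2D}\log^2(e+T/t_*),$$

as holds for all large $T$. Then the theorems give $\mathfrak R_T(B)\asymp\sigma\sqrt{DT}$, the rate in the abstract. The time-averaged regret decays as $T^{-1/2}$, compared with $T^{-2/15}$ in CCWZ.

**Remark 2 (Burn-in).** The burn-in cost in CCWZ is of order $\sqrt{Ld_x}\|\Theta\|_2(d_a+d_x)^6\log^3(d_a+d_x)$. Ours is the second term of Theorem 1. Together with the trivial bound $2B\sqrt LT$, Theorem 1 matches Theorem 2 within a factor $CJ\log(e+T)$ for all parameter values.

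**Remark 3 (Dependence on dimensions and rank).** The third term of the rate is $J^{1/4}$ times the geometric mean of the first two, so it matters when $dd_x$ is close to $d_a^2$. For $d=1$ and $d_x=d_a^2$, the minimax rate is $\sigma d_a\log^{1/4}(ed_a)\sqrt T$. If $d_x\le d_a^2/(dJ)$, the rate is $\sigma d_a\sqrt{dT}$ and does not depend on $d_x$.

**Remark 4 (Scope).** Algorithm 1 takes $\sigma$ and the rank bound $d$ as inputs, whereas Hi-CCAB needs no rank bound. Theorem 1 uses only that the errors are independent and centered with variance at most $\sigma^2$. Theorem 2 is a worst-case statement, and its hard instances depend on $T$.

**Proof sketch.** For Theorem 1, we follow the diagonal of $(U^\top W_jU)^{-1}$, where $U$ holds the left singular vectors of the residual. Each entry whose singular value is above the noise level contracts from $d_a/d$ to a constant, with no need for a spectral gap. This gives squared error of order $\sigma^2D/N$ from $N$ observations, plus a small fraction of the initial squared error. The curvature of the ball converts this into a regret bound.

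For the logarithmic term in Theorem 2, we take $\Theta=UW$ with Gaussian factors. To learn $W$, the actions must align with a constant fraction of the column space of $U$, which requires a log-determinant potential to reach order $dJ$. We show that under every policy the potential grows too slowly.

## 4 Conclusion

We have determined the minimax regret of the CCWZ model with Gaussian covariates and unit-ball actions, and attained it in polynomial time. The results are theoretical, and we have not optimized constants. Adaptation to an unknown rank and sharp rates for other action sets are not addressed here.

## Appendix A Proof of Theorem 1

In both appendices $m=d_a$ and $n=d_x$, and auxiliary symbols are local to each proof. Let $F=\|\Theta\|_F$, which we may assume is positive. We use two lemmas, proved afterwards.

**Lemma 1.** *Let $\operatorname{rank}\Theta^\circ\le d$, $\Delta=\Theta-\Theta^\circ$, $\phi=\|\Delta\|_F$, $h\ge48t_*$ and $\mu=\sigma^2D/(Lh)$. In either mode, Refine satisfies*

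$$\mathbb E\|\widehat M-\Delta\Pi\|_F^2\lesssim\mu+\phi\sqrt\mu+\phi^2\sqrt{t_*/h}.$$

**Lemma 2.** *Let $w_*=\|\Theta-[\Theta]_1\|_F/F$ and $0<\omega\le2$. Let $v$ be a unit vector and $\Pi=I-vv^\top$, with $\|\Theta\Pi\|_F\le2(w_*+\omega)F$. For any fixed matrix $\Delta$, one round of greedy play for $\Theta-\Delta$ has expected regret at most*

$$\frac{C\sqrt L}{F}\Big[\omega^2F^2+\|\Delta v\|^2+\|\Delta\Pi\|_F^2\log\Big(e+\frac1{w_*+\omega}\Big)\Big].$$

**Estimation error.** Put $\phi_j=\|\widehat\Theta_j-\Theta\|_F$ and $e_j=\mathbb E\phi_j^2$. The budget in phase A lies between $t_0$ and $T_j$, and the corresponding $\mu$ satisfies

$$\mu\le\beta_j^2/p_{j-1}\le\beta_j^2+\beta_j(F+\phi_{j-1}).$$

Rank truncation at most doubles the distance to $\Theta$. For large $C_0$, Lemma 1 and Young's inequality therefore bound the conditional mean of $\phi_j^2$ by $\phi_{j-1}^2/8+C\mu$. Hence $e_j\le e_{j-1}/4+C(\beta_j^2+\beta_jF)$. Since $\beta_{j-1}^2=2\beta_j^2$,

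$$e_j\le4^{-j}F^2+C(\beta_j^2+\beta_jF).\tag{1}$$

Considering $\phi_j\le F/2$ and $\phi_j>F/2$ separately also gives

$$p_jF\le2^{-j}F+2\beta_j+4\phi_j^2/F.\tag{2}$$

**Phases B and C.** Condition on the history through phase A of epoch $j$, and write $p=p_j$, $\phi=\phi_j$ and $f=\|\widehat\Theta_j\|_F$. We claim that the expected regret in the rest of the epoch is at most

$$C\sqrt L\,T_j(pF+\phi^2/F).\tag{3}$$

If $p=1$ or $\phi>F/2$, this follows from the trivial bound $2\sqrt LT_jF$.

Otherwise $F/2\le f\le3F/2$. Set $\omega=\sqrt p+\phi/F$. Distance to the matrices of rank at most one is 1-Lipschitz, so $|w_*F-wf|\le\phi$. Consequently,

$$\|\Theta\Pi\|_F\le wf+\phi\le2(w_*+\omega)F,\qquad w_*+\omega\ge w/2+\sqrt p\ge\eta^2/2.$$

Thus Lemma 2 applies, and its logarithm is at most $C\log(e/\eta)$. The budget $h$ of phase B satisfies $t_0/\eta\le h\le2pT_j/\eta$. For the analysis, complete an abandoned phase B on fictitious rounds. This only adds nonnegative regret. There are three contributions.

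*Admissible rounds of phase B.* Each has expected regret at most $2\sqrt L(\eta F+\|\Theta\Pi\|_F)\lesssim\sqrt L(\eta F+\phi)$. Since $p/\eta\le\sqrt p$, their total is $O(\sqrt LT_j\omega^2F)$.

*Other rounds of phase B.* A round is admissible with probability at least $c\eta$. The expected duration of the phase is therefore at most $Ch/\eta\lesssim\eta^2T_j$, using $p\le\eta^4$. Whether a round belongs to the phase is determined by the past. By Lemma 2, the total is $O(\eta^2\log(e/\eta)\sqrt LT_j\omega^2F)$.

*Phase C.* Since $p<1$, we have $\beta_j\le pf$. The call in phase B thus has $\mu\le\eta\beta_j^2/p\le\eta pf^2$ and $t_*/h\le\eta$. By Lemma 1, the error $\Delta'=\Theta-\widehat\Theta_j-\widehat M'$ satisfies $\mathbb E\|\Delta'\Pi\|_F^2\lesssim\sqrt\eta\,\omega^2F^2$. Also $\|\Delta'v\|\le\phi$, because $\widehat M'v=0$. By Lemma 2, the total is $O((1+\sqrt\eta\log(e/\eta))\sqrt LT_j\omega^2F)$.

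The factors involving $\eta$ are bounded on $(0,1]$, and $\omega^2F\le2pF+2\phi^2/F$. This proves (3).

**Summation.** Phase A costs at most $4\sqrt LT_jF\,\mathbb Ep_{j-1}$. If $F\ge\beta_j$, then (1)–(3) bound the expected regret of epoch $j$ by

$$C\sqrt L\,T_j(2^{-j}F+\beta_j)=C\big(\sqrt LFt_0+\sigma\sqrt{DT_j}\big).$$

If $F<\beta_j$, the trivial bound gives the same conclusion.

For $T\le2t_0$, the theorem follows from the trivial bound. For larger $T$, there are $O(\log(e+T/t_0))$ epochs up to time $T$, and the last has length at most $2T$. Summing over them proves Theorem 1. ∎

### A.1 Proof of Lemma 1

Write $M=\Delta\Pi=\sum_{i=1}^rs_iu_iv_i^\top$, with $r\le2d$ and $s_i>0$. Let $U=(u_1,\dots,u_r)$ and $N=hL$. Since $kK\le12m$ and $h\ge48m$, every probe length is at least half its value before rounding.

**Step 1: probes.** Let $H=\sigma^2I+2\Delta\Delta^\top$. Given the past, a probe of length $\ell$ satisfies

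$$\mathbb E\operatorname{pr}(a)=M^\top a,\qquad\operatorname{Cov}(\operatorname{pr}(a))\preceq\frac{a^\top Ha}{\ell L}I.\tag{4}$$

To see this, put $\theta=\Delta^\top a$ and fix a unit vector $z$ in the range of $\Pi$. The $z$-coordinate of the probe averages $\ell L$ terms of the form

$$(\theta^\top\Pi x+\zeta)\,z^\top x,\qquad\zeta=\theta^\top(I-\Pi)x+\|a\|\varepsilon.$$

In admissible rounds, the vectors $\Pi x$ are independent $N(0,\Pi)$ and independent of all the $\zeta$'s. Given the $\zeta$'s, the terms are independent, with mean $\theta^\top z$ and variance at most $2\|\Pi\theta\|^2+\zeta^2$.

In the $(v,\eta)$ mode, $v^\top x_{t,l}$ equals $v^\top b_t/L$ plus an independent centered variable, so admissibility only decreases its second moment. In both modes, therefore, $\mathbb E\zeta^2\le\|(I-\Pi)\theta\|^2+\sigma^2\|a\|^2$. This proves (4).

**Step 2: the matrix $Y$.** Define

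$$E=Y-M,\qquad\nu=\frac{8m\operatorname{tr}H}{N},\qquad\|y\|_\delta^2=\|y\|^2+\frac{\|U^\top y\|^2}{\delta}.$$

For $o$ uniform on the unit sphere,

$$\mathbb E\big[\|U^\top o\|^2o^\top Ho\big]=\frac{r\operatorname{tr}H+2\operatorname{tr}(U^\top HU)}{m(m+2)}\le\frac{6\delta\operatorname{tr}H}{m}.$$

By (4), for every fixed unit vector $z$,

$$\mathbb E\|Ez\|^2\le\nu,\qquad\mathbb E\|Ez\|_\delta^2\le7\nu.\tag{5}$$

Hence $\Gamma=\|Y\|_F^2+\|U^\top Y\|_F^2/\delta$ satisfies $\mathbb E\Gamma\le2\phi^2/\delta+7n\nu$.

**Step 3: one block of probes.** Condition on the history that determines $W_j$. Put $g_{j,i}=[(U^\top W_jU)^{-1}]_{ii}$. Let $A$ have the $k$ sampled vectors as its columns, and write $S_j=M^\top A+\Xi$. With $\mathbf e_i$ the $i$th basis vector of $\mathbb R^r$, set $z_i=(U^\top A)^+\mathbf e_i$. Then

$$S_jz_i=s_iv_i+\Xi z_i.\tag{6}$$

The quantity $\|z_i\|^2$ is a diagonal entry of an inverse Wishart matrix, so it has the law of $g_{j,i}/\chi^2_{k-r+1}$. As $k-r+1\ge d+4$, we have $\mathbb E\|z_i\|^4\le g_{j,i}^2/d^2$. The law of $z_i$ is rotation invariant in $\mathbb R^k$. Each of its coordinates therefore has fourth moment at most $3g_{j,i}^2/(kd)^2$.

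Each column $A_l$ satisfies $\mathbb E(A_l^\top HA_l)^2\le3(\operatorname{tr}HW_j)^2$. By Cauchy–Schwarz,

$$\mathbb E\sum_{l=1}^kz_{i,l}^2\,A_l^\top HA_l\le\frac{3g_{j,i}\operatorname{tr}(HW_j)}d.$$

Moreover $\operatorname{tr}(HW_j)\le7d\sigma^2+4\phi^2$. Set $\xi=1008(d\sigma^2+\phi^2)/N$. By (4), $\Xi z_i$ is centered, and

$$\mathbb E\big[\Xi z_iz_i^\top\Xi^\top\big]\preceq\begin{cases}K\xi g_{j,i}I,&j<K,\\ \xi g_{K,i}I,&j=K.\end{cases}\tag{7}$$

**Step 4: contraction.** For $j<K$, let $P=P_{YS_j}$. By (6), the range of $P$ contains

$$y=\frac{YS_jz_i}{s_i^2}=u_i+\frac{Ev_i}{s_i}+\frac{Y\Xi z_i}{s_i^2}.$$

Let $G=U^\top W_{j+1}U=U^\top PU+\delta I$. For every $q\in\mathbb R^r$,

$$q^\top\mathbf e_i=(PUq)^\top y+q^\top(\mathbf e_i-U^\top y)\le(q^\top Gq)^{1/2}\big(\|y\|^2+\|\mathbf e_i-U^\top y\|^2/\delta\big)^{1/2}.$$

Taking $q=G^{-1}\mathbf e_i$ gives $g_{j+1,i}\le2+2\|y-u_i\|_\delta^2$. Thus (7) implies

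$$\mathbb E[g_{j+1,i}\mid Y]\le2+\frac{2\|Ev_i\|_\delta^2}{s_i^2}+\frac{2K\xi\Gamma}{s_i^4}\,\mathbb E[g_{j,i}\mid Y].$$

Call $i$ *strong* if $s_i^2\ge\|Ev_i\|_\delta^2+\sqrt{6K\xi\Gamma}$. This property is determined by $Y$. For strong $i$, the right side above is at most $4+\mathbb E[g_{j,i}\mid Y]/3$. Since $g_{0,i}=m/d\le3^K$, we obtain $\mathbb E[g_{K,i}\mid Y]\le7$. By (6) and (7) with $j=K$,

$$\mathbb E\big[s_i^2\|(I-P_{S_K})v_i\|^2\mid Y\big]\le7n\xi.$$

For the other indices, bound $s_i^2\|(I-P_{S_K})v_i\|^2$ by $s_i^2$ and use the definition of strong.

**Step 5: the final error.** We have $\widehat M-M=(Y'-M)P_{S_K}-M(I-P_{S_K})$. Applying (5) to the fresh $Y'$ bounds the mean squared norm of the first term by $k\nu$. With Steps 2 and 4,

$$\mathbb E\|\widehat M-M\|_F^2\lesssim d\nu+dn\xi+\sqrt{J(d\nu)(dn\xi)}+\sqrt{dmJ\xi\phi^2}.$$

Let $\lambda=d(m+n)J/N$, so that $\lambda\le t_*/h\le1$. We have $dm^2\le D$, $d^2n\le D$, $Jd^3m^2n\le D^2$ and $dJ\le m$. Substituting the definitions of $\nu$ and $\xi$ gives

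$$d\nu+dn\xi\lesssim\mu+\lambda\phi^2,\qquad J(d\nu)(dn\xi)\lesssim(\mu+\lambda\phi^2)^2,\qquad dmJ\xi\lesssim\mu+\lambda\phi^2.$$

The lemma follows. ∎

### A.2 Proof of Lemma 2

By scaling, take $F=1$ and replace $b_t$ by $g\sim N(0,I)$. Let $s_i$ be the singular values of $\Theta$, and put $Z=\|\Theta g\|$. We have $\sum_is_i^2=1$ and $\sum_{i<j}s_i^2s_j^2\ge w_*^2/2$. Hence

$$\mathbb P(Z\le y)\le\sqrt e\,\mathbb Ee^{-Z^2/(2y^2)}=\sqrt e\prod_i(1+s_i^2/y^2)^{-1/2}\lesssim\min\{y,\ y^2/w_*\}.$$

With $Z_\omega=\max(Z,\omega)$, it follows that

$$I_\omega:=\mathbb EZ_\omega^{-1}=\int_\omega^\infty\frac{\mathbb P(Z\le y)}{y^2}\,dy\lesssim\log\Big(e+\frac1{w_*+\omega}\Big).$$

For any fixed matrix $A$,

$$\mathbb E\big[\|Ag\|^2/Z_\omega\big]\le\|A\|_F^2I_\omega.\tag{8}$$

Indeed, in the right singular basis of $\Theta$, the weight $1/Z_\omega$ is even in each $g_i$ and nonincreasing in $g_i^2$. The cross terms vanish, and Chebyshev's association inequality bounds the diagonal terms.

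The greedy and optimal actions are unit vectors at distance at most $2\|\Delta g\|/Z$. The regret is $Z/2$ times their squared distance, so it is at most

$$\min\{2Z,\ 2\|\Delta g\|^2/Z\}\le2\omega\mathbf 1\{Z\le\omega\}+\frac{4\|\Delta v\|^2(v^\top g)^2+4\|\Delta\Pi g\|^2}{Z_\omega}.$$

The first term has mean $O(\omega^2)$, and (8) handles $\Delta\Pi$. Finally, put $\kappa=\|\Theta\Pi\|_F$. Since $\|\Theta v\|^2=1-\kappa^2$,

$$(v^\top g)^2\le2Z^2+2\|\Theta\Pi g\|^2+\kappa^2(v^\top g)^2.$$

By (8), $\mathbb E[(v^\top g)^2/Z_\omega]\le2+3\kappa^2I_\omega$. This is bounded by a constant because $\kappa\le2(w_*+\omega)\le6$. ∎

## Appendix B Proof of Theorem 2

Fix a policy, and rescale so that $\sigma=1$. Let $X_t\in\mathbb R^{L\times n}$ have rows $x_{t,l}^\top$. It suffices to prove the lower bound $c\min\{B\sqrt LT,z\}$ for each of

$$z=m\sqrt{dT},\quad d\sqrt{nT},\quad B\sqrt Lm,\quad\frac{Bdm}{\sqrt L},\quad\frac{Bdn}{\sqrt L},\quad\big(Tdm\sqrt{dnJ}\big)^{1/2}.$$

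**Two preliminary facts.** Our priors are either a centered Gaussian matrix or a product of two independent ones. Write $F_0^2=\mathbb E\|\Theta\|_F^2$. A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|\ge\sqrt{2/\pi}\,(\mathbb E\|g\|^2)^{1/2}$. Applying this to $b_t$ and to each factor in turn gives $\mathbb E\|\Theta b_t\|\ge\sqrt LF_0/2$.

Suppose that $F_0\le B/16$, and that the policy's mean reward is at most $\sqrt LF_0/4$ in each of the first $T'\le T$ rounds. Its Bayes regret over these rounds is at least $T'\sqrt LF_0/4$. Matrices with $\|\Theta\|_F>B$ contribute at most $2T'\sqrt LF_0^2/B$. Hence

$$\sup_{\operatorname{rank}\Theta\le d,\ \|\Theta\|_F\le B}R_T^\pi(\Theta)\ge T'\sqrt LF_0/8.\tag{9}$$

Next, suppose a vector with prior $N(0,\tau^2I)$ is observed through adaptively chosen linear measurements $\varphi_i$ with standard Gaussian noise. Put $\mathcal I=\tau^2\sum_i\varphi_i\varphi_i^\top$. The posterior covariance is $\tau^2(I+\mathcal I)^{-1}$, so

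$$\mathbb E\|\text{posterior mean}\|^2=\tau^2\,\mathbb E\operatorname{tr}\big[\mathcal I(I+\mathcal I)^{-1}\big].\tag{10}$$

**The first five terms.** Let $\Theta$ have independent $N(0,\tau^2)$ entries on a fixed $p\times q$ block and zeros elsewhere, where $(p,q)$ is $(m,d)$ or $(d,n)$. Then $F_0^2=\tau^2pq$. Before round $t$,

$$\mathbb E\operatorname{tr}\mathcal I\le\tau^2TLq,\qquad\operatorname{rank}\mathcal I\le(t-1)\min(L,q).$$

The trace in (10) is at most both $\operatorname{tr}\mathcal I$ and $\operatorname{rank}\mathcal I$. If $\bar\Theta_{t-1}$ is the posterior mean, the mean reward in round $t$ is at most

$$\mathbb E\|\bar\Theta_{t-1}b_t\|\le\sqrt LF_0\min\Big\{\frac{\tau^2TL}p,\ \frac{(t-1)\min(L,q)}{pq}\Big\}^{1/2}.$$

Apply (9) with $T'=T$ and $\tau^2=\min\{p/(16LT),B^2/(256pq)\}$. This gives $z=p\sqrt{qT}$, the first two terms.

Apply it again with $F_0=B/16$ and $T'=\min\{T,\lceil pq/(16\min(L,q))\rceil\}$. This gives $z=B\sqrt L\max(p,pq/L)$, which covers the next three.

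**The logarithmic term.** Let $\alpha\in(0,1/2]$ be a small universal constant, chosen last. Until then, implied constants do not depend on $\alpha$. We may assume

$$T\ge m,\qquad LT\ge n,\qquad dnJ\ge m^2,\qquad J\ge1/\alpha.\tag{11}$$

If either of the first two conditions fails, we already have the bound $cB\sqrt LT$. If either of the last two fails, then $m\sqrt{dnJ}\le\alpha^{-1/2}(m^2+dn)$, and the first two terms suffice. Note that (11) implies $n\ge m$.

Take $\Theta=UW$, where $U\in\mathbb R^{m\times d}$ has $N(0,1/m)$ entries, $W\in\mathbb R^{d\times n}$ has $N(0,\tau^2)$ entries, and all entries are independent. Then $F_0^2=\tau^2dn$ and $\mathbb E\|U\|_2^2\le C$. Define

$$\theta=\tau^2LT,\qquad\Sigma_t=\frac1T\sum_{s\le t}a_sa_s^\top,\qquad\Phi=\log\det(I+mU^\top\Sigma_TU).$$

**Lemma 3.** *Under (11), if $\theta^2\le\alpha^3m^2dJ/n$, then every policy satisfies $\mathbb E\Phi\le C\alpha dJ$.*

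We first finish the theorem. Choose $\theta$ as large as possible subject to the condition of Lemma 3 and to $F_0\le B/16$. By (11), $\theta\le\alpha dJ\le\alpha n$. Put

$$\xi_t=\frac{\|X_t\|_F^2}{L},\qquad\zeta=\frac1T\sum_{t\le T}(\xi_t-2n)_+.$$

The inequality $(y-2\bar y)_+\le(y-\bar y)^2/(4\bar y)$, valid for $\bar y>0$, gives $\mathbb E\zeta\le1/2$.

Given $U$, the observations are linear in $W$, with

$$\mathcal I=\tau^2\sum_t(U^\top a_ta_t^\top U)\otimes X_t^\top X_t.$$

Let $P$ project onto the eigenspaces of $U^\top\Sigma_TU$ with eigenvalues above $\kappa=(md)^{-1/2}$. Each such eigenvalue contributes at least $\log(1+\sqrt{m/d})\ge J/4$ to $\Phi$. By Lemma 3, $\mathbb E\operatorname{rank}P\lesssim\alpha d$.

Split the trace in (10) between $P\otimes I$ and its complement. Use $\mathcal I(I+\mathcal I)^{-1}\preceq I$ on the first part and $\mathcal I(I+\mathcal I)^{-1}\preceq\mathcal I$ on the second:

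$$\begin{aligned}\operatorname{tr}\big[\mathcal I(I+\mathcal I)^{-1}\big]&\le n\operatorname{rank}P+\frac\theta T\sum_t\xi_t\|(I-P)U^\top a_t\|^2\\&\le n\operatorname{rank}P+2\theta\kappa dn+\theta\|U\|_2^2\zeta.\end{aligned}$$

Here $\theta\kappa\le\alpha J\sqrt{d/m}\le2\alpha$, and $\zeta$ is independent of $U$. The mean of the right side is therefore $O(\alpha dn)$.

Let $\bar W_t$ be the posterior mean of $W$ given $U$ and the first $t$ rounds. By (10) and Jensen's inequality, $\mathbb E\|\bar W_t\|_F^2\lesssim\alpha F_0^2$ for all $t\le T$. The mean reward in round $t$ is thus

$$\mathbb E[a_t^\top U\bar W_{t-1}b_t]\le\big(\mathbb E\|U\|_2^2\big)^{1/2}\big(L\,\mathbb E\|\bar W_{t-1}\|_F^2\big)^{1/2}\le C\sqrt\alpha\sqrt LF_0.$$

Choose $\alpha$ so that $C\sqrt\alpha\le1/4$. Then (9) applies with $T'=T$, and

$$T\sqrt LF_0=\min\Big\{B\sqrt LT/16,\ \alpha^{3/4}\big(Tdm\sqrt{dnJ}\big)^{1/2}\Big\}.$$

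This proves Theorem 2. ∎

### B.1 Proof of Lemma 3

Set $\rho=\alpha dJ$, so that $d\le\rho\le T$. Define

$$A_t=I+\rho\Sigma_t,\qquad\Lambda_t=I/m+U^\top\Sigma_tU,\qquad q_t=A_{t-1}^{-1}a_t,\qquad k_t=\|\Lambda_{t-1}^{-1/2}U^\top q_t\|^2.$$

The vector $q_t$ is the action with its frequently played directions damped.

**Step 1: reduction to $q_t$.** Dropping time indices, we have $\Sigma^{1/2}U\Lambda^{-1}U^\top\Sigma^{1/2}\preceq I$ and $\Sigma(I+\rho\Sigma)^{-2}\preceq I/(4\rho)$. Hence

$$\|\Lambda^{-1/2}U^\top\Sigma q\|^2\le q^\top\Sigma q\le\frac1{4\rho}.\tag{12}$$

Since $a_t=q_t+\rho\Sigma_{t-1}q_t$, the matrix determinant lemma gives

$$\Phi\le\frac1T\sum_t\|\Lambda_{t-1}^{-1/2}U^\top a_t\|^2\le\frac\rho2+\frac2T\sum_tk_t.\tag{13}$$

**Step 2: integration by parts.** Let $\varepsilon_t\in\mathbb R^L$ be the noise in round $t$, and define

$$z_t=\frac{X_t^\top\varepsilon_t}{\sqrt{LT}},\qquad Z_t=\sum_{s\le t}a_sz_s^\top,\qquad M_t=Z_tZ_t^\top-\frac1T\sum_{s\le t}\xi_sa_sa_s^\top.$$

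Condition on the first $t-1$ rounds and on $X_t,a_t$. The posterior density of $(U,W)$ is proportional to

$$\exp\Big(-\frac m2\|U\|_F^2-\frac{\|W\|_F^2}{2\tau^2}-\frac12\sum_{s<t}\|\varepsilon_s\|^2\Big),\qquad\varepsilon_s=(r_{s,l})_l-X_sW^\top U^\top a_s.$$

Put $\mathcal Z=\sqrt{LT}Z_{t-1}$. The log-likelihood has gradient $\mathcal ZW^\top$ in $U$ and $U^\top\mathcal Z$ in $W$.

Consider the field $G(U)=q_tq_t^\top U\Lambda_{t-1}^{-1}$, for which $\langle U,G\rangle=k_t$. Integration by parts in $U$ gives

$$m\,\mathbb Ek_t=\mathbb E\operatorname{div}_UG+\mathbb E\langle W,G^\top\mathcal Z\rangle.$$

The field $G^\top\mathcal Z$ is affine in $W$, with divergence $-\sum_{s<t}\|X_s\|_F^2\langle G,a_sa_s^\top U\rangle$. Integration by parts in $W$ gives

$$\mathbb E\langle W,G^\top\mathcal Z\rangle=\tau^2\,\mathbb E\big[\operatorname{div}_W(G^\top\mathcal Z)+\langle G^\top\mathcal Z,U^\top\mathcal Z\rangle\big]=\theta\,\mathbb E\langle G,M_{t-1}U\rangle.$$

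There are no boundary terms, because the fields and their derivatives grow polynomially while the density has Gaussian decay.

Dropping time indices again, direct differentiation yields

$$\operatorname{div}_UG=\|q\|^2\operatorname{tr}\Lambda^{-1}-q^\top\Sigma U\Lambda^{-2}U^\top q-(q^\top\Sigma U\Lambda^{-1}U^\top q)\operatorname{tr}\Lambda^{-1}.$$

By $\Lambda^{-1}\preceq mI$, (12) and $\rho\ge d$, this is at most $md+m\sqrt{dk_t}$. Also,

$$\langle G,M_{t-1}U\rangle\le\sqrt{k_t\psi_t},\qquad\text{where }\psi_t=\|\Lambda_{t-1}^{-1/2}U^\top M_{t-1}q_t\|^2.$$

Use $\sqrt{ky}\le k/4+y$ twice and average over the history:

$$\mathbb Ek_t\le4d+2(\theta/m)^2\,\mathbb E\psi_t.\tag{14}$$

**Step 3: a telescoping bound.** Given $U,W$, the past, $X_t$ and $a_t$, the increment

$$M_t-M_{t-1}=a_t(Z_{t-1}z_t)^\top+(Z_{t-1}z_t)a_t^\top+(\|z_t\|^2-\xi_t/T)\,a_ta_t^\top\tag{15}$$

has mean zero, while $A_t$ and $\Lambda_t$ are fixed. Moreover $\Lambda_t\succeq\Lambda_{t-1}$. The Sherman–Morrison formula and $\rho\le T$ give

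$$A_t^{-1}\preceq A_{t-1}^{-1}-\frac\rho{2T}q_tq_t^\top.$$

Therefore $\Psi_t=\|A_t^{-1/2}M_tU\Lambda_t^{-1/2}\|_F^2$ satisfies

$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}-\frac\rho{2T}\mathbb E\psi_t+\mathbb E\|A_t^{-1/2}(M_t-M_{t-1})U\Lambda_t^{-1/2}\|_F^2.$$

Let $Q$ be the sum of the last term over $t\le T$. Since $\Psi_0=0$ and $\Psi_T\ge0$,

$$\frac1T\sum_t\mathbb E\psi_t\le\frac{2Q}\rho.\tag{16}$$

It remains to show that $Q\lesssim ndJ/\alpha$. In Steps 4 and 5, expectations are conditional on $(U,W)$, and $u=1+\|U\|_2^2$.

**Step 4: dependence of actions on covariates.** Put $\ell_t=\|\Lambda_t^{-1/2}U^\top a_t\|^2$. Then $\ell_t\le mu$. Since $\ell_t/T=1-\det\Lambda_{t-1}/\det\Lambda_t$ and $\operatorname{tr}\Sigma_T\le1$,

$$\frac1T\sum_t\ell_t\le\Phi\le d\log(1+m\|U\|_2^2/d)\le udJ.$$

For any nonnegative sequences $y_t,\gamma_t$, it follows that

$$\frac1T\sum_t\ell_ty_t\le u\Big[dJ\max_t\gamma_t+\frac mT\sum_t(y_t-\gamma_t)_+\Big].\tag{17}$$

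This holds pathwise, however $a_t$ depends on $X_t$.

Let $\xi_t'=\|X_t^\top X_t\|_F^2/L^2$. Then $\operatorname{Var}(\|z_t\|^2\mid X_t)=2\xi_t'/T^2$, and by (11),

$$\mathbb E\xi_t=n,\qquad\mathbb E\xi_t'=n(L+n+1)/L\le3nT.$$

Both $\xi_t$ and $\xi_t'$ have variance at most $C/n$ times their squared mean. This is immediate for $\xi_t$. For $\xi_t'$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}\|X_t^\top X_t\|_F^2\le16\min(L,n)\,\mathbb E\|X_t\|_2^6\lesssim Ln(L+n)^2.$$

Apply (17) to each sequence, with $\gamma_t$ equal to twice its mean. Using $(y-2\bar y)_+\le(y-\bar y)^2/(4\bar y)$ and $m\le n$, we get

$$\frac1T\sum_t\mathbb E[\ell_t\xi_t]\lesssim undJ,\qquad\frac1{T^2}\sum_t\mathbb E[\ell_t\xi_t']\lesssim undJ.\tag{18}$$

**Step 5: the three terms of (15).** By (18), the third term contributes $O(undJ)$ to $Q$.

For the first term, $z_t$ is independent of the first $t-1$ rounds and has covariance $I/T$. Its contribution is thus at most $T^{-1}\sum_t\mathbb E\|\Lambda_{t-1}^{-1/2}U^\top Z_{t-1}\|_F^2$. Conditioning as in Step 3,

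$$\mathbb E\|\Lambda_t^{-1/2}U^\top Z_t\|_F^2\le\mathbb E\|\Lambda_{t-1}^{-1/2}U^\top Z_{t-1}\|_F^2+\mathbb E[\ell_t\xi_t]/T.$$

By (18), this contribution is also $O(undJ)$.

For the second term, put $V_t=A_t^{-1/2}Z_t$. After averaging over $\varepsilon_t$, its contribution is at most

$$\frac1L\sum_{l=1}^L\frac1T\sum_t\mathbb E\big[\ell_t\|V_{t-1}x_{t,l}\|^2\big].\tag{19}$$

For fixed $V\ne0$ and standard Gaussian $x$, we have $\mathbb E\exp(\|Vx\|^2/(4\|V\|_2^2))\le\exp(\|V\|_F^2/(2\|V\|_2^2))$. Since $y_+\le e^y$,

$$\mathbb E\big(\|Vx\|^2-\gamma(V)\big)_+\le\frac{4\|V\|_2^2}m,\qquad\text{where }\gamma(V)=2\|V\|_F^2+4\|V\|_2^2\log m.$$

By (17) with $\gamma_t=\gamma(V_{t-1})$, the quantity (19) is at most

$$CudJ\;\mathbb E\max_t\big(\|V_t\|_F^2+\log(em)\|V_t\|_2^2\big).$$

Both $Z_t$ and $M_t$ are martingales. We have $\mathbb E\|Z_T\|_F^2\le n$, and (15) with $\mathbb E\xi_t'\le3nT$ gives $\mathbb E\|M_T\|_F^2\le24n$. Furthermore,

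$$Z_tZ_t^\top\preceq2n\Sigma_t+(\|M_t\|_F+\zeta)I,\qquad\text{so}\qquad\|V_t\|_2^2\le\frac{2n}\rho+\|M_t\|_F+\zeta.$$

Doob's inequality now gives

$$\mathbb E\max_t\|V_t\|_F^2\le4n,\qquad\mathbb E\max_t\|V_t\|_2^2\lesssim n/\rho+\sqrt n.$$

Finally, $\log(em)\le dJ=\rho/\alpha$ and $\log(em)\lesssim\sqrt n$. Hence (19) is $O(undJ/\alpha)$.

**Step 6: conclusion.** Averaging over $(U,W)$ gives $Q\lesssim ndJ/\alpha$. By (13), (14) and (16),

$$\mathbb E\Phi\le\frac\rho2+8d+\frac{8\theta^2Q}{m^2\rho}\lesssim\alpha dJ+\frac{\theta^2n}{m^2\alpha^2}\lesssim\alpha dJ.\qquad∎$$
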